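# STEERING THE LIMIT OF A PROXIMAL POINT ITERATION BY ITS PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a convex function and a starting point, and vary only the parameters of the Proximal Point Algorithm. For bounded solution sets with infinite-dimensional orthogonal complement in a separable Hilbert space, we characterize the sets of minimizers that can be reached in this way, in norm or only weakly. In one example the function is smooth and its minimizers form an infinite-dimensional ball. From a single starting point, and with unbounded parameters, every point of this ball is the norm limit of one iteration and the merely weak limit of another.

## 1. Introduction

Let $X$ be a separable real Hilbert space, and let $\varphi:X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, with $S=\operatorname{argmin}\varphi\neq\varnothing$. Write $J_\gamma=(I+\gamma\partial\varphi)^{-1}$. By a *proximal point iteration* we mean a sequence

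$$(1.1)\qquad (\forall n\in\mathbb N)\quad x_{n+1}=J_{\gamma_n}x_n,\qquad\text{where }\gamma_n>0\text{ and }\textstyle\sum_{n\in\mathbb N}\gamma_n=+\infty .$$

By a theorem of Brézis and Lions [10], $(x_n)_{n\in\mathbb N}$ converges weakly to some $z\in S$. Moreover, $\|x_n-z\|^2$ decreases to some $\rho\ge0$, which vanishes exactly when the convergence is in norm. We call $\zeta=(z,\rho)$ the *outcome* of the iteration and set

$$q_\zeta(s)=\|z-s\|^2+\rho .$$

For every $s\in S$, the sequence $\|x_n-s\|^2$ decreases to $q_\zeta(s)$. This gives the Fejér inequality

$$(1.2)\qquad(\forall s\in S)\quad q_\zeta(s)\le\|x_0-s\|^2 .$$

Güler [12] showed that $\rho$ can be positive. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [2] obtained a simpler example from Hundal's alternating projections [13] by way of the Support Point Algorithm; see also [4]. Hundal's construction has since been simplified [15, 14, 5], and Bauschke and Tung have shown that Cesàro means [5] and FISTA [6] can fail in the same way. These results concern the mode of convergence. They do not address which minimizer is selected; in [2, 5, 6] there is only one. General information on the limit comes from (1.2), which implies, for instance, that $z=P_Sx_0$ when $S$ is affine. We know of no earlier description of the limits that arise as the parameters vary.

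*Our purpose is to determine how far the conclusion "weak convergence to some minimizer" can be improved when the parameters are free.*

Let $\Omega(\varphi,x_0)$ be the set of outcomes of all iterations (1.1) starting at $x_0$. Call a set $Z\subseteq S\times\mathbb R_+$ *finitely dominated from $x_0$* if there exist $\eta>0$ and a finite set $F\subseteq S\times\mathbb R_+$ such that

$$(1.3)\qquad(\forall\zeta\in Z)(\exists\,\xi\in F)(\forall s\in S)\quad q_\zeta(s)\le q_\xi(s)\le\|x_0-s\|^2-\eta .$$

Suppose that $S$ is bounded, $S^\perp$ is infinite-dimensional, and $x_0\notin S$. Our main result, Theorem 5.1, says that *$Z\subseteq\Omega(\varphi,x_0)$ for some $\varphi$ with solution set $S$ if and only if $Z$ is finitely dominated from $x_0$*. The function, which depends on $x_0$ and $Z$, can be taken with a Lipschitz gradient.

Under these assumptions, the only restriction on a compact set of limits is (1.2) with a uniform gap. In particular, two limits from the same starting point can be almost $\sqrt3\,d(x_0,S)$ apart, which is optimal. Noncompact sets of limits can also occur, but only if some iteration fails to converge in norm.

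Section 2 proves the necessity of (1.3). In Section 3, we realize certain trees of points as families of proximal point iterations for one function. Section 4 shows how such a tree can branch at arbitrarily small cost; this is the main new ingredient. Section 5 contains the characterization, its version for the Support Point Algorithm, and the consequences.

Our notation follows [3]. In particular, $P_C$, $N_C$, and $d(\cdot,C)$ are the projector, normal cone map, and distance function of a closed convex set $C$, and $\mathbb R_+=[0,+\infty[$.

## 2. Restrictions on the set of outcomes

In this section, $\varphi$ is fixed, $\min\varphi=0$, and $\Omega(x)=\Omega(\varphi,x)$. Given an iteration (1.1), set $\sigma_n=\gamma_0+\dots+\gamma_{n-1}$ and $g_{n+1}=(x_n-x_{n+1})/\gamma_n\in\partial\varphi(x_{n+1})$. If $x_0\in\operatorname{dom}\partial\varphi$, we also fix $g_0\in\partial\varphi(x_0)$. The subgradient inequality and the monotonicity of $\partial\varphi$ yield, for $y\in\operatorname{dom}\varphi$,

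$$(2.1)\qquad\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\|x_{n+1}-x_n\|^2-2\gamma_n\big(\varphi(x_{n+1})-\varphi(y)\big),$$

$$(2.2)\qquad\varphi(x_{n+1})\le\varphi(x_n)-\gamma_n\|g_{n+1}\|^2,\qquad\|g_{n+1}\|\le\|g_n\| .$$

In particular, $\varphi(x_n)\to0$. Recall also that every $J_\gamma$ is nonexpansive.

**Proposition 2.1** (uniform gap)**.** *Suppose $x_0\notin S$. Then there exists $\eta>0$ such that $q_\zeta\le\|x_0-\cdot\|^2-\eta$ on $S$ for every $\zeta\in\Omega(x_0)$.*

*Proof.* By (2.1), it suffices to bound
$$\Lambda=\sum_{n\in\mathbb N}\big(\|x_{n+1}-x_n\|^2+2\gamma_n\varphi(x_{n+1})\big)$$
from below, uniformly over all iterations. Choose $c,\delta>0$ such that $\varphi\ge c$ on the closed ball $B$ with center $x_0$ and radius $4\delta$. If some step has length at least $\delta$, then $\Lambda\ge\delta^2$. This is always the case if $d(x_0,\operatorname{dom}\varphi)\ge\delta$.

Otherwise, fix $y\in\operatorname{dom}\varphi$ with $\|y-x_0\|<\delta$, and consider an iteration whose steps are all shorter than $\delta$. Let $x_{n+1}$ be its first term outside $B$. Then $\|x_n-y\|\ge2\delta$, so (2.1) gives $4\delta^2\le\delta^2+2\sigma_n\varphi(y)$. Hence $\Lambda\ge2c\sigma_n\ge3c\delta^2/\varphi(y)$. $\square$

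For $T>0$, let $R_T(x)$ be the set of all points $x_n$, where $(x_k)_{k\in\mathbb N}$ is an iteration starting at $x$ and $n$ is the first index with $\sigma_n\ge T$.

**Proposition 2.2** (finite time)**.** *The set $R_T(x)$ is totally bounded.*

*Proof.* Write $J(A)=\{J_\gamma y:y\in A,\ \gamma>0\}$.

Claim 1: If $A$ is totally bounded, then so is $J(A)$.

By nonexpansiveness, we may assume $A=\{y\}$. Let $\gamma<\gamma'$, $u=y-J_\gamma y$, and $v=y-J_{\gamma'}y$. Monotonicity gives $\langle u/\gamma-v/\gamma',v-u\rangle\ge0$, whence $\langle u,v-u\rangle\ge0$. Thus $\|v-u\|^2\le\|v\|^2-\|u\|^2$. Since $\|u\|$ and $\|v\|$ lie in $[0,d(y,S)]$ by (2.1), the claim follows.

Claim 2: If $x_0\in\operatorname{dom}\partial\varphi$, $k<l$, and $h=\sigma_l-\sigma_k$, then $\|x_l-J_hx_k\|^2\le h^2(\|g_k\|^2-\|g_l\|^2)$.

The function $\Phi=\varphi+\|\cdot-x_k\|^2/(2h)$ is minimized at $J_hx_k$, and $\min\Phi\ge\varphi(x_k)-h\|g_k\|^2/2$. By Cauchy–Schwarz, $\|x_l-x_k\|^2\le h\sum_{n=k}^{l-1}\gamma_n\|g_{n+1}\|^2$. Together with (2.2), this gives $\Phi(x_l)\le\varphi(x_k)-h\|g_l\|^2/2$. Finally, $\|x_l-J_hx_k\|^2\le2h(\Phi(x_l)-\min\Phi)$ by strong convexity.

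Claim 3: If $x_0\in\operatorname{dom}\partial\varphi$, then the set $A_T(x_0)$ of all iterates $x_n$ with $\sigma_n\le T$ is totally bounded.

Fix $\delta>0$. Cut $\gamma_0,\dots,\gamma_{n-1}$ greedily into consecutive blocks, each of which is a single term or has sum at most $\delta$. Two consecutive blocks have total sum greater than $\delta$, so there are at most $2T/\delta+1$ blocks. Replace each block by its sum. By Claim 2, nonexpansiveness, and Cauchy–Schwarz, this moves $x_n$ by at most $\sqrt{\delta T}\,\|g_0\|$. The resulting points form a totally bounded set by repeated use of Claim 1. As $\delta$ is arbitrary, Claim 3 holds.

Now $J(\{x\})$ is a totally bounded subset of $\operatorname{dom}\partial\varphi$. By Claim 3 and nonexpansiveness, $A=\{x\}\cup\bigcup_{y\in J(\{x\})}A_T(y)$ is totally bounded. Since $R_T(x)\subseteq J(A)$, Claim 1 finishes the proof. $\square$

**Theorem 2.3** (finite domination)**.** *Suppose $S_0$ is a nonempty bounded closed convex subset of $S$, and $\varepsilon>0$. Then there exists a finite set $F\subseteq\Omega(x_0)$ such that every $\zeta\in\Omega(x_0)$ satisfies $q_\zeta\le q_\xi+\varepsilon$ on $S_0$ for some $\xi\in F$.*

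*Proof.* For $x\in X$, let $\beta(x)$ be the infimum of all $\delta>0$ for which there is a finite set $F\subseteq\Omega(x_0)$ with
$$(\forall\zeta\in\Omega(x))(\exists\,\xi\in F)\quad\sqrt{q_\zeta}\le\sqrt{q_\xi}+\delta\ \text{ on }S_0 .$$
By (1.2), the functions $q_\zeta$ with $\zeta\in\Omega(x)$ are uniformly bounded on $S_0$. Hence $\beta(x)$ is finite, and it suffices to show that $\beta(x_0)=0$.

Claim 1: For all $x\in X$ and $\delta>0$, there exists $y\in R_1(x)$ with $\beta(y)\ge\beta(x)-\delta$.

Take a finite $\delta$-net $y_1,\dots,y_m$ in $R_1(x)$. Every $\zeta\in\Omega(x)$ is the outcome of an iteration starting in $R_1(x)$. Running the same parameters from a nearest $y_i$ gives $\zeta'\in\Omega(y_i)$ with $\sqrt{q_\zeta}\le\sqrt{q_{\zeta'}}+\delta$ on $S$. Thus $\beta(x)\le\max_i\beta(y_i)+\delta$.

Claim 2: $\beta(x_n)\to0$ along every iteration starting at $x_0$.

Let $\xi$ be its outcome. The functions $\|x_n-\cdot\|^2-q_\xi$ are continuous and affine, and they decrease to $0$ on the weakly compact set $S_0$. By Dini's theorem, the convergence is uniform. In view of (1.2), the choice $F=\{\xi\}$ proves the claim.

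If $\beta(x_0)>0$, then repeated use of Claim 1 with summable $\delta$'s produces an iteration with $\beta(x_n)\ge\beta(x_0)/2$ for infinitely many $n$. This contradicts Claim 2. $\square$

**Corollary 2.4.** *The following hold.*

(i) *If every iteration starting at $x_0$ converges in norm, then the set of their limits is totally bounded.*

(ii) *For every $\Gamma>0$, the weak limits of the iterations that start at $x_0$ and satisfy $\sup_n\gamma_n\le\Gamma$ form a totally bounded set.*

*Proof.* (i): By (1.2), some set $S_0$ as in Theorem 2.3 contains all the limits. If $\zeta=(z,0)$ and $\xi=(z',0)$, then $q_\zeta(z')\le q_\xi(z')+\varepsilon$ reads $\|z-z'\|^2\le\varepsilon$.

(ii): We use an error estimate of the type developed in [16]. Consider two iterations with parameters at most $\Gamma$ and a common starting point at which $g_0$ is a subgradient. Let $x(t)$ and $\hat x(t)$ be their piecewise affine interpolants, so that $x(\sigma_n)=x_n$. For $t=\sigma_{n+1}-\lambda\gamma_n$ with $0<\lambda<1$, convexity gives $\varphi(x(t))\le\varphi(x_{n+1})+\lambda\gamma_n\langle g_n,g_{n+1}\rangle$. Therefore
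$$\langle x'(t),x(t)-\hat x(t)\rangle\le\varphi(\hat x(t))-\varphi(x(t))+\tfrac12\lambda\gamma_n\big(\|g_n\|^2-\|g_{n+1}\|^2\big).$$
Adding the corresponding inequality for $\hat x$ and integrating, we get $\|x(t)-\hat x(t)\|\le\Gamma\|g_0\|$. The same bound holds for the weak limits.

Next, let $d=d(x_0,S)$. For an iteration starting at $x_0$ with parameters at most $\Gamma$, (2.1) and (2.2) give
$$\tfrac12d^2\ge\sum_{k}\gamma_k\varphi(x_{k+1})\ge\sum_k\sigma_k\gamma_k\|g_{k+1}\|^2\ge\tfrac12\sigma_n(\sigma_n-\Gamma)\|g_n\|^2 .$$
Thus, for $T>\Gamma$, each such iteration passes through a point of $R_T(x_0)$ that has a subgradient of norm at most $d/(T-\Gamma)$. Take a finite $\varepsilon$-net among these points. By nonexpansiveness and the first estimate, the limits are covered by finitely many balls of radius $\varepsilon+\Gamma d/(T-\Gamma)$. This radius can be made arbitrarily small. $\square$

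## 3. Nested trees as proximal point iterations

Building a convex function from nested convex sets is a classical technique; see [8, 9], and see [11] for the interpolation of a single curve. We need a version that interpolates all branches of a tree exactly.

**Definition 3.1** (nested trees)**.** A *tree* is a finite or infinite sequence of points $v_0,v_1,\dots$ in $X$, together with a *parent* $j^-<j$ for every index $j\ge1$. The indices are its *nodes*, and $0$ is its *root*. Different nodes may be located at the same point. The tree is *nested over* $W\subseteq X$ if, for every $j\ge1$,

$$(3.1)\qquad\big(\forall w\in W\cup\{v_k:k>j\}\big)\quad\langle v_{j^-}-v_j,\,w-v_j\rangle\le0 .$$

It is *strictly nested over* $W$ if, for every $j\geq1$, the right side of (3.1) can be replaced by some $-\varepsilon_j<0$.

Note that (3.1) involves all later nodes, including those on other branches.

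**Theorem 3.2.** *Suppose $S$ is a nonempty closed convex set, and $(v_j)_{j\in\mathbb N}$ is a bounded tree that is strictly nested over $S$ and whose weak cluster points lie in $S$. Then there exist a convex function $\varphi:X\to\mathbb R_+$ with nonexpansive gradient and $\operatorname{argmin}\varphi=\varphi^{-1}(0)=S$, and numbers $1\ge c_1>c_2>\dots>0$, such that*
$$(\forall j\ge1)\quad v_j=J_{1/c_j}v_{j^-}.$$
*In particular, every infinite branch is a proximal point iteration for $\varphi$ with increasing parameters.*

*Proof.* Set $D_j=\overline{\operatorname{conv}}\,(S\cup\{v_k:k\ge j\})$. Every open halfspace containing $S$ contains all but finitely many $v_k$. Hence $\bigcap_jD_j=S$ by separation. For $j\ge1$, put $n_j=v_{j^-}-v_j$ and
$$A_j(x)=\langle n_j,x-v_j\rangle+\varepsilon_j/2,\qquad B_j(x)=d(x,D_j)-1/j .$$
Then $A_j\le-\varepsilon_j/2$ on $D_{j+1}$.

Choose $1\ge c_1>c_2>\dots>0$ inductively, and write $y_j=v_j-c_jn_j$. We take $c_j$ so small that

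(a) $A_j(y_j)\ge\varepsilon_j/4$;

(b) $A_k(y_j)\le0$ for $k<j$, and $B_k(y_j)\le0$ for $k\le j$;

(c) $c_j\max\{A_j(y_k),B_j(y_k)\}\le c_k\varepsilon_k/4$ for $k<j$.

This is possible because (a) and (b) hold strictly with $v_j$ in place of $y_j$.

The function $\psi=\sup_{j\ge1}\max\{0,c_jA_j,c_jB_j\}$ is convex and lower semicontinuous, and it vanishes on $S$. If $\psi(x)=0$, then $d(x,D_j)\le d(x,D_k)\le1/k$ for all $k\ge j$, so $x\in S$. By (a)–(c), $\psi(y_j)=c_jA_j(y_j)$. Consequently, $c_jn_j\in\partial\psi(y_j)$.

Let $\varphi=\min_y\big(\psi(y)+\frac12\|\cdot-y\|^2\big)$ be the Moreau envelope of $\psi$. It has the same minimizers and minimum value as $\psi$, and $\nabla\varphi=I-(I+\partial\psi)^{-1}$ is nonexpansive [3, Chapter 12]. Since $v_j=y_j+c_jn_j$, we have $\nabla\varphi(v_j)=c_jn_j$. Equivalently, $v_{j^-}=v_j+\nabla\varphi(v_j)/c_j$. $\square$

## 4. Construction of a fork

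Many small projections can rotate a vector with almost no loss of length. This observation underlies Hundal's example [13, 15]. Moving a point along a half circle in an extra dimension is likewise a known device; see [7]. We apply both to several points at once, and we use the freedom to give each point its own amount of loss.

**Definition 4.1** (turns)**.** A *configuration* is a tuple $(x_1,\dots,x_N)\in X^N$. A *turn* is given by an *apex* $o\in X$, orthonormal *first* and *second directions* $e$ and $e'$, an angle $\Theta\in\{\pi/2,\pi\}$, and *factors* $\kappa_1,\dots,\kappa_N\in[0,1[$. Write $u(\theta)=(\cos\theta)e+(\sin\theta)e'$. The turn applies to configurations with $\langle e',x_i-o\rangle=0$ for all $i$, and it replaces $x_i$ by
$$x_i-r_ie+\kappa_ir_iu(\Theta),\qquad\text{where }r_i=\max\{0,\langle e,x_i-o\rangle\}.$$
The *wedge* of a *quarter turn* ($\Theta=\pi/2$) is
$$\{w:\langle e,w-o\rangle\le0,\ \langle e',w-o\rangle\ge0\},$$
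and the wedge of a *half turn* ($\Theta=\pi$) is
$$\{w:\langle e,w-o\rangle\le0,\ \langle e',w-o\rangle=0\}.$$
A finite sequence of turns is *admissible for* $W$ if

(i) the wedge of each turn contains $W$, the configuration produced by that turn, and all later configurations;

(ii) the second direction of each turn is orthogonal to both directions of all earlier turns.

When $W=\varnothing$, we simply say *admissible*.

**Proposition 4.2** (turns yield trees)**.** *Suppose a sequence of turns, admissible for $W$, leads from $(a,\dots,a)$ to $(b_1,\dots,b_N)$. Then there is a finite tree with root at $a$ that is nested over $W\cup\{b_1,\dots,b_N\}$ and has a node at each $b_i$. Each node other than the root lies in $[x_i,y_i]+\mathbb Re'$ for some $i$ and some turn, where $e'$ is the second direction of that turn and $x_i,y_i$ are the $i$th points before and after it.*

*Proof.* Fix a turn and an index $i$ with $r_i>0$. Choose $0=\theta_0\le\theta_1\le\dots\le\theta_p=\Theta$, with gaps at most $\pi/2$, such that the products
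$$\lambda_0=1,\qquad\lambda_l=\prod_{j=1}^l\cos(\theta_j-\theta_{j-1})$$
satisfy $\lambda_p=\kappa_i$. To see that this is possible, take $p\geq2$ with $\cos^p(\Theta/p)>\kappa_i$, keep the last $p-1$ gaps equal, and move $\theta_1$ continuously from $\Theta/p$ to $\pi/2$.

Extend the $i$th branch, which currently ends at $x_i$, by nodes at
$$p_l=x_i-r_ie+\lambda_lr_iu(\theta_l),\qquad l=1,\dots,p.$$
With $p_0=x_i$ and $\dot u=du/d\theta$, we have
$$p_l-p_{l-1}=r_i\lambda_{l-1}\sin(\theta_l-\theta_{l-1})\,\dot u(\theta_l),\qquad\langle\dot u(\theta_l),p_l-o\rangle=0 .$$
The component of $\dot u(\theta_l)$ along $e$ is nonpositive. Hence $p_l\in[x_i,y_i]+\mathbb Re'$.

Order all nodes first by turn and then by angle, breaking ties so that parents come first. For a node with angle $\theta$, the inequality in (3.1) follows from $\langle\dot u(\theta),w-o\rangle\ge0$. This holds at the later nodes of the same turn, because $\langle\dot u(\theta),u(\theta')\rangle=\sin(\theta'-\theta)\ge0$ for $\theta\le\theta'\le\Theta$. It also holds on the wedge of the turn. By admissibility and convexity, this wedge contains $W$, the points $b_i$, and the nodes of all later turns. $\square$

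The next result separates coinciding points into mutually orthogonal ones with arbitrarily little loss. Each step increases the angle between two points by $\delta$ at a cost of order $\delta^2$.

**Proposition 4.3** (splitting)**.** *Suppose $\|e\|=1$, $U$ is an infinite-dimensional subspace orthogonal to $e$, and $0<r'<r$. Then there exist orthonormal $e_1,\dots,e_N\in U$ and an admissible sequence of quarter turns with apex $0$ leading from $(re,\dots,re)$ to $(r'e_1,\dots,r'e_N)$. The first directions lie in $\mathbb Re+U$, the second directions lie in $U$, and all points of all configurations lie in $\mathbb R_+e+U$.*

*Proof.* A wedge with apex $0$ is a convex cone. Hence we have the following observation.

$(*)$ Every wedge of such a sequence contains all sums of a nonnegative combination of the final points and a vector orthogonal to the directions used.

Claim 1: For $N=2$, we can reach two orthogonal points of $U$ of length greater than $r'$.

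Choose $m\geq1$ and $\kappa\in\,]0,1[$ such that $r(\kappa\cos\delta)^m>r'$, where $\delta=\pi/(2m)$. Let $g_0=e$, and let $h_0,g_1,h_1,\dots,g_m,h_m$ be orthonormal in $U$. Set
$$x^k=r(\kappa\cos\delta)^kg_k,\qquad y^k=r\kappa^k\big(\cos(k\delta)g_k+\sin(k\delta)h_k\big),$$
$$g_k'=(\cos\delta)g_k-(\sin\delta)h_k,\qquad h_k'=(\sin\delta)g_k+(\cos\delta)h_k .$$
For $k<m$, the coordinates of $x^k$ and $y^k$ in the frame $(g_k',h_k')$ are nonnegative:
$$r(\kappa\cos\delta)^k(\cos\delta,\sin\delta)\qquad\text{and}\qquad r\kappa^k\big(\cos((k+1)\delta),\sin((k+1)\delta)\big).$$
Apply the quarter turn with directions $g_k',g_{k+1}$ and factors $(\kappa,\kappa)$. Then apply the quarter turn with directions $h_k',h_{k+1}$ and factors $(0,\kappa)$. These two turns take $(x^k,y^k)$ to $(x^{k+1},y^{k+1})$.

Once $g_k'$ or $h_k'$ has served as a first direction, all subsequent points are orthogonal to it. Moreover, every point that occurs has nonnegative coordinates along all $g_k$ and $h_k$. Indeed, between the two turns each point is a nonnegative combination of $h_k'$ and $g_{k+1}$. Thus the sequence is admissible. It ends with $x^m\in\mathbb R_+g_m$ and $y^m\in\mathbb R_+h_m$, both longer than $r'$.

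Claim 2: For every $N$, we can reach $N$ mutually orthogonal points of length greater than $r'$.

For $N=1$, no turn is needed. For $N\ge2$, treat the points with indices $2,\dots,N$ as one point and apply Claim 1. Then split these $N-1$ points by induction, replacing $U$ by its subspace orthogonal to all vectors used so far. The first point is orthogonal to the later directions, so it does not move and lies in the later wedges. The earlier wedges contain the later configurations by $(*)$.

Finally, apply to each point one more quarter turn, with a new second direction $e_i\in U$ and the factor that makes its length $r'$. Admissibility is again preserved by $(*)$. $\square$

We can now pass from one point to any finite set of points that strictly improve on it in the sense of Fejér.

**Theorem 4.4** (fork)**.** *Suppose $Y$ is a closed subspace with $\dim Y^\perp=\infty$, $W\subseteq Y$ is bounded, $a,b_1,\dots,b_N\in Y$, and $\eta>0$. Assume that*

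$$(4.1)\qquad(\forall i)\big(\forall w\in W\cup\{b_1,\dots,b_N\}\big)\quad\|b_i-w\|^2\le\|a-w\|^2-\eta .$$

*Then there is a finite tree with root at $a$ that is nested over $W\cup\{b_1,\dots,b_N\}$ and has a node at each $b_i$. Moreover, $P_Y$ maps all its points into $\operatorname{conv}\{a,b_1,\dots,b_N\}$.*

*Proof.* The difference of the two sides of (4.1) is affine in $w$. Hence (4.1) holds on the bounded set $G=\operatorname{conv}(W\cup\{b_1,\dots,b_N\})$. It implies that $a\ne b_1$ and, with $e=(a-b_1)/\|a-b_1\|$, that $\langle e,w-a\rangle\le-\|a-b_1\|/2$ on $G$.

Choose $0<r<\|a-b_1\|/4$ so small that (4.1) holds on $G$ with $a-2re$ and $\eta/2$ in place of $a$ and $\eta$. After a translation within $Y$, we may assume $a=2re$. Then $0\in[a,b_1]$ and

$$(4.2)\qquad(\forall i)(\forall w\in G)\quad\langle e,w\rangle\le0\quad\text{and}\quad\|b_i\|^2-2\langle b_i,w\rangle\le-\eta/2 .$$

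Choose an integer $M\geq1$ and numbers $r_k$ such that

$$(4.3)\qquad\max_i\|b_i\|^2/M<2r^2/\sqrt N,\qquad2r>r_0>r_1>\dots>r_M=r .$$

We first subdivide the moves from $0$ to $b_i$ into orthogonal increments, as in the Wiener spiral. Let $V=\operatorname{span}\{b_1,\dots,b_N\}$, and equip $V^M$ with the average of the coordinate inner products. Identify the diagonal of $V^M$ with $V$, and identify its orthogonal complement with a subspace of $Y^\perp$. For $0\le k\le M$, let $b_i^k=(b_i,\dots,b_i,0,\dots,0)$, with $k$ copies of $b_i$. Then $b_i^0=0$, $b_i^M=b_i$, and
$$P_Yb_i^k=\frac kMb_i,\qquad\langle b_i^k,b_j^l\rangle=\frac{\min\{k,l\}}M\langle b_i,b_j\rangle .$$
By (4.2), the function $\ell_i^k(w)=\|b_i^k-w\|^2-\|b_i^{k-1}-w\|^2$ satisfies

$$(4.4)\qquad\ell_i^k\le-\frac{\eta}{2M}\ \text{ on }G\cup\{b_j^l:1\le j\le N,\ l\ge k\},\qquad\ell_i^k(b_j^{k-1})=\frac{\|b_i\|^2}{M}.$$

Let $Y_1$ be the span of $Y$ and all $b_i^k$. Call a unit vector *new* if it is orthogonal to $Y_1$ and to all vectors used before it. We list the configurations below. All second directions will be new, so condition (ii) of Definition 4.1 holds.

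*Start.* A quarter turn with apex $0$ and directions $e,e^0$, where $e^0$ is new, moves every point from $a$ to $r_0e^0$.

*Round $k$, for $k=1,\dots,M$.* The round begins at $(b_i^{k-1}+r_{k-1}e^{k-1})_i$, where $e^{k-1}$ is a unit vector in $Y_1^\perp$. First apply Proposition 4.3 to the components in $Y_1^\perp$, with $U$ the orthogonal complement of $Y_1$ and all vectors used so far. This leads to $(b_i^{k-1}+r_ke_i^k)_i$, with $e_1^k,\dots,e_N^k$ orthonormal. Then set
$$e^k=\frac{e_1^k+\dots+e_N^k}{\sqrt N},$$
and, for $i=1,\dots,N$ in this order, move the $i$th point to $b_i^k+r_ke^k$.

*End.* A quarter turn with apex $0$, first direction $e^M$, a new second direction, and all factors $0$ leads from $(b_i+re^M)_i$ to $(b_i)_i$.

Claim 1: The quarter turns satisfy condition (i) of Definition 4.1.

All points after the start have projection $(k/M)b_i$ onto $Y$, for some $k$ and $i$, and a nonnegative component along $e^0$. In view of (4.2), this settles the first turn. The wedge of the last turn contains $Y$.

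Consider the splitting in round $k$. Its directions are orthogonal to $Y_1$, and hence to $W$. Within the splitting, condition (i) holds by Proposition 4.3. Every subsequent point is a nonnegative combination of $e_1^k,\dots,e_N^k$ plus a vector orthogonal to those directions. Here we use that the points in the next splitting have a nonnegative component along $e^k$. Thus $(*)$ applies.

Claim 2: Each move from $x=b_i^{k-1}+r_ke_i^k$ to $y=b_i^k+r_ke^k$ is a half turn that satisfies condition (i).

Consider the affine function
$$\ell(w)=\|y-w\|^2-\|x-w\|^2=\ell_i^k(P_{Y_1}w)-2r_k\langle e^k-e_i^k,w\rangle .$$
At a point $w=b_j^{k-1}+r_ke_j^k$ with $j>i$, which has not yet been moved, (4.3) and (4.4) give
$$\ell(w)=\|b_i\|^2/M-2r_k^2/\sqrt N<0 .$$

Now let $w$ be a point of $W$, or any other point of the configuration produced by the move or of a later one. Then $P_{Y_1}w$ belongs to $G$ or equals some $b_j^l$ with $l\ge k$. Moreover, the projection of $w$ onto $\operatorname{span}\{e_1^k,\dots,e_N^k\}$ is a nonnegative multiple of $e^k$. Since $\langle e^k-e_i^k,e^k\rangle\ge0$, we get $\ell(w)\le-\eta/(2M)$ from (4.4).

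Altogether, there exists $\varepsilon>0$ such that $\ell\le-\varepsilon$ on $W$ and on the produced and all later configurations. In particular, $\ell(y)\le-\varepsilon$. Let $o\in[x,y]$ satisfy $\ell(o)=-\varepsilon$. Since $\ell$ vanishes at the midpoint of $[x,y]$, we have $\kappa=\|y-o\|/\|x-o\|<1$.

Take the half turn with apex $o$, first direction $(x-y)/\|x-y\|$, a new second direction, and factors $\kappa$. It moves $x$ to $y$ and fixes the other points. Its second direction is orthogonal to $W$ and to all configurations, so its wedge contains all the required points.

The sequence of turns is therefore admissible for $W$, and Proposition 4.2 yields the tree. All second directions are orthogonal to $Y$, and $P_Y$ maps every configuration into $\operatorname{conv}\{a,b_1,\dots,b_N\}$. This proves the last assertion. $\square$

## 5. The attainable sets of outcomes

**Theorem 5.1.** *Suppose $S$ is a nonempty bounded closed convex set in $X$ with $\dim S^\perp=\infty$. Let $x_0\in X\smallsetminus S$ and $\varnothing\ne Z\subseteq S\times\mathbb R_+$. Then the following are equivalent.*

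(i) *$Z\subseteq\Omega(\varphi,x_0)$ for some proper lower semicontinuous convex function $\varphi$ with $\operatorname{argmin}\varphi=S$.*

(ii) *The same holds for some convex function $\varphi:X\to\mathbb R_+$ that vanishes exactly on $S$ and has a nonexpansive gradient, using only increasing parameter sequences.*

(iii) *$Z$ is finitely dominated from $x_0$.*

*Proof.* (ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii): Take $\eta$ from Proposition 2.1, and take $F$ from Theorem 2.3 with $S_0=S$ and $\varepsilon=\eta/2$. Then (1.3) holds for the set $\{(z,\rho+\eta/2):(z,\rho)\in F\}$ and the gap $\eta/2$.

(iii)$\Rightarrow$(ii): Write $\zeta\preceq\xi$ if $q_\zeta\le q_\xi$ on $S$. Set $n_0=x_0-P_Sx_0$ and $y_0=x_0-2\delta n_0$, with $0<\delta<1/2$. Since $S$ is bounded, (1.3) allows us to choose $\delta$, a number $\eta>0$, and a finite set $F\subseteq S\times\mathbb R_+$ such that every $\zeta\in Z$ satisfies $\zeta\preceq\xi$ for some $\xi\in F$, and

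$$(5.1)\qquad(\forall\xi\in F)\quad q_\xi+3\eta\le\|y_0-\cdot\|^2\ \text{ on }S .$$

Reserve a unit vector $f$ orthogonal to $S\cup\{x_0\}$. Until Claim 3, we work in $\{f\}^\perp$.

Let $F_1=\{(z,\rho+\eta):(z,\rho)\in F\}$, and let $F_1\subseteq F_2\subseteq\cdots$ be finite sets whose union is a dense subset of $S\times\mathbb R_+$. A *word* is a finite sequence $\omega=(\xi_1,\dots,\xi_n)$ with $\xi_k\in F_k$ and $\xi_1\succeq\dots\succeq\xi_n$. Its *children* are the words obtained by appending one term. Every word has at least one child and only finitely many. To the empty word we assign the point $a_\varnothing=y_0$. To a word of length $n\geq1$ ending with $(z,\rho)$, we assign
$$a_\omega=z+\sqrt{\rho+2^{-n}\eta}\;e_\omega ,$$
where the unit vector $e_\omega$ is chosen below.

List the words as $\omega_0=\varnothing,\omega_1,\dots$ in order of nondecreasing length. We build a tree with root at $y_0$ in stages $m=0,1,\dots$. At stage $m$, we proceed as follows.

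- *Create* the children of $\omega_m$ by choosing their vectors $e_\omega$ orthonormal, and orthogonal to $S$, to $x_0$, and to all existing nodes. Call their points $b_1,\dots,b_N$.
- Let $W_m$ consist of $S$ and the points $a_{\omega_l}$ with $l>m$ that were created at earlier stages.
- Let $Y_m$ be the closed span of $S$, $x_0$, the existing nodes, and $b_1,\dots,b_N$.
- Attach to the node at $a_{\omega_m}$ the tree given by Theorem 4.4 for $Y_m$, $W_m$, $a=a_{\omega_m}$, and $b_1,\dots,b_N$. Its nodes are listed after the existing ones.

Claim 1: Theorem 4.4 is applicable at every stage.

Only finitely many dimensions have been added to the span of $S$, so $Y_m$ has infinite codimension. Every $w\in W_m\cup\{b_1,\dots,b_N\}$ has the form $s+te_{\omega'}$ with $s\in S$, $t\ge0$, and $\omega'\ne\omega_m$. If $\omega_m=(\xi_1,\dots,\xi_n)$ is nonempty and the child belonging to $b_i$ ends with $\xi_{n+1}$, then
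$$\|a-w\|^2-\|b_i-w\|^2\ge q_{\xi_n}(s)-q_{\xi_{n+1}}(s)+2^{-n-1}\eta\ge2^{-n-1}\eta .$$
For the empty word, (5.1) gives the lower bound $3\eta/2$ in the same way.

Claim 2: The infinite tree is nested over $S$, it is bounded, and its weak cluster points lie in $S$.

Let $Y_m'$ be the span of $Y_m$ and the nodes of stage $m$. The projector $P_{Y_m'}$ maps into $S$ every $a_\omega$ created after stage $m$. If $w$ is a node of stage $l>m$, then the last assertion of Theorem 4.4 gives

$$(5.2)\qquad P_{Y_m'}w\in\operatorname{conv}\big(S\cup\{P_{Y_m'}a_{\omega_l}\}\big).$$

The point $P_{Y_m'}a_{\omega_l}$ belongs to $W_m$ or is one of the points $b_i$ of stage $m$. The inequalities (3.1) of stage $m$ are affine in $w$ and depend only on $P_{Y_m'}w$. Hence they hold at all later nodes, and the tree is nested over $S$. By (3.1), the distance to any fixed point of $S$ does not increase from parent to child. Thus the tree is bounded.

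For fixed $m$ and all large $l$, the right side of (5.2) equals $S$. So every weak cluster point $\bar v$ satisfies $P_{Y_m'}\bar v\in S$ for all $m$. Since $\bar v$ lies in the closure of the increasing union $\bigcup_mY_m'$, we conclude that $\bar v=\lim_mP_{Y_m'}\bar v\in S$.

Claim 3: The tree can be modified to have its root at $x_0$ and to be strictly nested over $S$.

Prepend two nodes, so that $v_0=x_0$, $v_1=x_0-\delta n_0$, and $v_2=y_0$, with $1^-=0$ and $2^-=1$. The projection of each old node onto $\overline{\operatorname{span}}\,(S\cup\{x_0\})$ lies in $\operatorname{conv}(S\cup\{y_0\})$. Hence $\langle n_0,w-y_0\rangle\le0$ on $S$ and at all old nodes. Therefore (3.1) holds for $j=2$, and for $j=1$ its left side is at most $-\delta^2\|n_0\|^2$.

Now replace $v_j$ by $v_j+t_jf$ for $j\ge1$, where $t_j=\delta\|n_0\|/(2j)$. For $j=1$, the left side of (3.1) increases by at most $t_1^2=\delta^2\|n_0\|^2/4$. For $j\ge2$, it decreases by at least $(t_{j^-}-t_j)(t_j-t_{j+1})>0$. This proves the claim.

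The modified tree is still bounded, with the same weak cluster points. Let $\varphi$ be the function provided for it by Theorem 3.2.

Claim 4: Every $\zeta=(z,\rho)\in Z$ is the outcome of a branch.

Choose $\xi_1\in F_1$ with $q_\zeta+\eta\le q_{\xi_1}$ on $S$. By density and the boundedness of $S$, there are $\zeta_k\in\bigcup_nF_n$, for $k\ge1$, such that $\zeta_k\to\zeta$ and
$$|q_{\zeta_k}-q_\zeta-2^{-k}\eta|\le2^{-k}\eta/3\quad\text{on }S .$$
Then $\xi_1\succeq\zeta_1\succeq\zeta_2\succeq\cdots$. Repeat each term of this sequence until the next one belongs to the current set $F_n$. We obtain a sequence $\xi_n=(z_n,\rho_n)\to\zeta$ whose initial segments $\omega(n)$ are words.

The branch through the nodes of these words is a proximal point iteration with increasing parameters, starting at $x_0$. It has a subsequence of the form
$$z_n+\sqrt{\rho_n+2^{-n}\eta}\;e_{\omega(n)}+\tau_nf,\qquad\tau_n\to0 .$$
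The vectors $e_{\omega(n)}$ are orthonormal, so the outcome is $(z,\rho)$. $\square$

We turn to the Support Point Algorithm $x_{n+1}=P_C(x_n+\alpha_nf)$, where $x_0\in C$, $\alpha_n>0$, and $\sum_n\alpha_n=+\infty$. By [2, Theorem 3.1], it is the Proximal Point Algorithm for $-f+\iota_C$. Its solution set is the set $\operatorname{supp}(f,C)$ of maximizers of $\langle f,\cdot\rangle$ over $C$.

**Theorem 5.2** (Support Point Algorithm)**.** *Let $S$ and $Z$ be as in Theorem 5.1, and suppose $S\subseteq H=\{f\}^\perp$, where $\|f\|=1$. Let $x_0=y_0-hf$, with $y_0\in H\smallsetminus S$ and $h>0$. Then the following are equivalent.*

(i) *There exists a closed convex set $C$ with $x_0\in C$ and $\operatorname{supp}(f,C)=S$ such that every member of $Z$ is an outcome of the Support Point Algorithm starting at $x_0$.*

(ii) *$Z$ is finitely dominated from $y_0$.*

*In this case, $C$ can be chosen bounded.*

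*Proof.* (ii)$\Rightarrow$(i): Apply Theorem 5.1(ii) in $H$ with starting point $y_0$. Multiplying $\varphi$ by a positive constant only rescales the parameters, so we may assume $\varphi(y_0)=h$. Set $C=\{y-tf:y\in H,\ t\ge\varphi(y)\}$. Then $\operatorname{supp}(f,C)=S$.

Given a proximal point iteration $(y_n)_{n\in\mathbb N}$ with parameters $\gamma_n$, put
$$x_n=y_n-\varphi(y_n)f,\qquad\alpha_n=\gamma_n+\varphi(y_n)-\varphi(y_{n+1})\ge\gamma_n .$$
Then $x_n+\alpha_nf-x_{n+1}=\gamma_n(\nabla\varphi(y_{n+1})+f)\in N_C(x_{n+1})$, that is, $x_{n+1}=P_C(x_n+\alpha_nf)$. Since $\varphi(y_n)\to0$, the two sequences have the same outcome. Intersecting $C$ with a large ball changes neither $\operatorname{supp}(f,C)$ nor these iterations.

(i)$\Rightarrow$(ii): The function $\varphi(y)=\inf\{t:y-tf\in C\}$ on $H$ is nonnegative, proper, lower semicontinuous, and convex, with $\operatorname{argmin}\varphi=S$. Write an iteration of the Support Point Algorithm as $x_n=y_n-t_nf$ with $y_n\in H$. Then $t_n\to0$ by weak convergence. Set $\gamma_n=\alpha_n-t_n+t_{n+1}$. We have $\gamma_n\ge0$, because $\|x_{n+1}-x_n\|\le\alpha_n$, and
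$$y_n-y_{n+1}+\gamma_nf\in N_C(x_{n+1}).$$
If $\gamma_n=0$, then testing this inclusion at $x_n$ gives $y_{n+1}=y_n$. If $\gamma_n>0$, then it implies $(y_n-y_{n+1})/\gamma_n\in\partial\varphi(y_{n+1})$. Also, $\sum_n\gamma_n=+\infty$. After deleting the steps with $\gamma_n=0$, the sequence $(y_n)_{n\in\mathbb N}$ is therefore a proximal point iteration with the same outcome. Theorem 5.1 now gives (ii). $\square$

**Corollary 5.3** (a ball of limits)**.** *Suppose $V$ is a closed subspace of infinite dimension and infinite codimension, $S=\{z\in V:\|z\|\le R\}$ with $R>0$, and $x_0\in V^\perp$ with $\|x_0\|=1$.*

(i) *If $R<1/\sqrt3$ and $0<\rho_0<1-3R^2$, then there is a convex function $\varphi$ with nonexpansive gradient and $\operatorname{argmin}\varphi=S$ such that*
$$S\times[0,\rho_0]\subseteq\Omega(\varphi,x_0).$$
*Thus every minimizer is the norm limit of one iteration starting at $x_0$, and the weak but not the norm limit of another.*

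(ii) *If $R\ge1/\sqrt3$, then there is no proper lower semicontinuous convex function with solution set $S$ for which every point of $S$ is a weak limit of an iteration starting at $x_0$.*

*Proof.* (i): For $z,s\in S$, we have $\|z-s\|^2\le\|s\|^2+3R^2$ and $\|x_0-s\|^2=\|s\|^2+1$. Hence (1.3) holds with $F=\{(0,3R^2+\rho_0)\}$.

(ii): If $\|z\|=R$ and $z$ is a limit, then Proposition 2.1 with $s=-z$ gives $4R^2<1+R^2$. $\square$

By Theorem 5.2, the same phenomenon occurs for the Support Point Algorithm on a bounded closed convex set.

**Corollary 5.4** (compact sets)**.** *Let $S$ and $x_0$ be as in Theorem 5.1, and let $K\subseteq S$ be nonempty and compact. There is a proper lower semicontinuous convex function with solution set $S$ for which every point of $K$ is a norm limit of an iteration starting at $x_0$ if and only if*

$$(5.3)\qquad(\exists\,\eta>0)(\forall z\in K)(\forall s\in S)\quad\|z-s\|^2\le\|x_0-s\|^2-\eta .$$

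*Proof.* Necessity follows from Proposition 2.1. Conversely, choose a finite set $K'\subseteq K$ such that each $z\in K$ has some $z'\in K'$ with $|q_{(z,0)}-q_{(z',0)}|\le\eta/2$ on $S$. Then $F=K'\times\{\eta/2\}$ shows that $K\times\{0\}$ is finitely dominated from $x_0$. $\square$

**Corollary 5.5** (distance between limits)**.** *Let $\varphi$ be as in Section 1, and let $x_0\notin S$. If $z$ and $z'$ are the weak limits of two iterations starting at $x_0$, then*
$$\|z-z'\|<\sqrt3\,d(x_0,S).$$
*If $X$ is infinite-dimensional, then the constant $\sqrt3$ is optimal, even for norm limits, functions with nonexpansive gradient, and two-dimensional solution sets.*

*Proof.* Normalize so that $P_Sx_0=0$ and $\|x_0\|=1$. By Proposition 2.1, $\|z\|<1$ and $\|z'\|<1$. By (1.2), $\|z-z'\|$ is a shortest side of the triangle with vertices $x_0,z,z'$. The sum of the squared sides is at most $3(\|x_0\|^2+\|z\|^2+\|z'\|^2)<9$. This proves the bound.

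For optimality, let $x_0,u_1,u_2$ be the vertices of an equilateral triangle inscribed in a unit circle centered at $0$. Put $S=\operatorname{conv}\{0,u_1,u_2\}$, so that $P_Sx_0=0$. For $s\in S$, we have
$$\|u_i-s\|^2\le\|x_0-s\|^2\qquad\text{and}\qquad\|s\|^2\le\|x_0-s\|^2-1,$$
as it suffices to check at the vertices of $S$. By convexity, $K=\{\theta u_1,\theta u_2\}$ satisfies (5.3) with $\eta=1-\theta$ whenever $0<\theta<1$. Theorem 5.1 makes both points norm limits, and their distance is $\theta\sqrt3$. $\square$

Compactness cannot be dropped from Corollary 5.4.

**Example 5.6.** Let $x_0,e_1,e_2,\dots$ be orthonormal with infinite-dimensional orthogonal complement. Set
$$z_k^\pm=-\tfrac25x_0\pm\tfrac45e_k,\qquad S=\overline{\operatorname{conv}}\,\big(\{0\}\cup\{z_k^\pm:k\ge1\}\big),\qquad K=\{z_k^+:k\ge1\}.$$
Checking the generators of $S$ shows that (5.3) holds with $\eta=1/25$. Hence every finite subset of $K$ consists of limits for a suitable function with solution set $S$.

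However, no such function has all points of $K$ as weak limits from $x_0$. Otherwise, by Theorem 5.1, a single $(w,\rho)\in S\times\mathbb R_+$ would satisfy $\|z_k^+-\cdot\|^2\le q_{(w,\rho)}\le\|x_0-\cdot\|^2$ on $S$ for infinitely many $k$. Evaluation at $0$ gives $\|w\|^2+\rho\le1$. Evaluation at $z_k^-$ then gives, as $k\to\infty$,
$$\tfrac{64}{25}\le1+\tfrac45+\tfrac45\langle w,x_0\rangle\le\tfrac95 ,$$
which is false.

**Remark 5.7.** Two features of Corollary 5.3(i) are unavoidable. By Corollary 2.4(i), whenever the limits fill an infinite-dimensional ball, some iteration fails to converge in norm. By Corollary 2.4(ii), bounded parameter sequences reach only a subset of a $\sigma$-compact set, which is meager in that ball.

The assumption on $S^\perp$ in Theorem 5.1 cannot simply be omitted. If $S$ has nonempty interior, then every iteration converges in norm [1, Theorem 2.16], although $\{(P_Sx_0,\rho)\}$ is finitely dominated for $0<\rho<d(x_0,S)^2$. We have not characterized the attainable sets when $S$ is unbounded or $S^\perp$ is finite-dimensional.
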